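# Existence and Frequency of Optimal Accumulation Points in Semi-Infinite Programming without Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang proved, without boundedness assumptions, that every accumulation point of their augmented Lagrangian algorithm solves the semi-infinite program. There may be no accumulation point, even when solutions exist. We study how far this conclusion can be strengthened when no constraint qualification is assumed. For every feasible problem with continuous data, a variant using approximate global minimizers of subproblems has exactly the solution set as its set of accumulation points. We then prove lower bounds for a fixed convex objective and smooth families of linear constraints in three variables. They apply to deterministic and coin-tossing algorithms that receive exact integrals, exact most violated constraints, and approximate global minimizers of subproblems. If such an algorithm always has only optimal accumulation points, then on some solvable problem it leaves every bounded set for stretches of any prescribed length. Without that requirement, a nonincreasing fraction $p(j)$ of nearly optimal iterates can be guaranteed on problems with a solution of norm at most $j$ if and only if $p(j)\to0$. Three variables are necessary: solvable convex problems in the plane can be solved with bounded iterates.

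## 1. Introduction

The subject of this paper is the semi-infinite program (SIP)

$$\inf\{f(x)\mid x\in X\},\qquad X=\{x\in\mathbb R^n\mid g(x,s)\le0\text{ for all }s\in\Omega\},\tag{1.1}$$

where $f$ and $g$ are continuous, $\Omega\subset\mathbb R^m$ is compact, and $X\ne\emptyset$. Its solution set is denoted by $X^*$. Fix a Borel probability measure $\mu$ with support $\Omega$, and put

$$\varphi(x)=\int_\Omega[g(x,s)]_+\,d\mu(s),\qquad \theta_f(\varepsilon)=\inf\{f(x)\mid\varphi(x)\le\varepsilon\}.\tag{1.2}$$

Then $X=\{\varphi=0\}$, and $\theta_f(0)$ is the optimal value.

Liu and Wang [1] apply a smooth augmented Lagrangian method to the constraint $\varphi(x)=0$. They assume that the data are continuously differentiable, that $f$ is bounded below, and that $X^*\neq\emptyset$. They prove that $f(x_k)\to\lim_{\varepsilon\downarrow0}\theta_f(\varepsilon)$ and that all accumulation points are solutions. Neither coercivity nor a constraint qualification is needed.

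In this generality the second conclusion can be empty. Take Lebesgue measure and

$$\min\ (1-u)^2\quad\text{s.t.}\quad u-sv\le0\ \text{ for all }s\in[0,1].\tag{1.3}$$

The optimal value is $1$, attained at the origin. But $\varphi(1,v)=1/(2v)$ for $v\ge1$, so $\theta_f(\varepsilon)=0$ for all $\varepsilon>0$. By the results just quoted, no run of that algorithm has an accumulation point.

Conditional statements about accumulation points are standard for penalty and multiplier methods; see [2] and the recent papers [3–5]. Their existence is usually obtained from level boundedness, as in [6]. The analysis of pathological convex problems in [7] allows unbounded iterates, but needs strong duality for convergence of the values. We know of no earlier method that is guaranteed to have accumulation points, all of them optimal, under the sole assumption $X^*\ne\emptyset$. On the negative side, the noncomputability results of [8, 9] concern approximation to a prescribed accuracy, which is a stronger demand than convergence.

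We prove the following results.

1. A modification of the algorithm of [1] accumulates at every solution and nowhere else (Corollary 3.3).
2. In the oracle model of Section 4, an algorithm whose accumulation points are always optimal admits no bound on the gaps between its returns to a bounded set. No algorithm in the model guarantees a fixed positive fraction of nearly optimal iterates. Both statements hold for linear constraints with $n=3$ and $\Omega=[0,1]$ (Theorem 4.4).
3. The attainable fractions are characterized exactly (Corollary 4.5), and for convex problems the dimension $3$ cannot be lowered (Theorem 5.1).

Several ideas are borrowed. The counters in our algorithm adapt the way closed sets are represented as cluster sets in computable analysis [10, 11]. Diagonal arguments against convergence are familiar from limiting recursion [12] and the solvability complexity index [13]. Hiding a point in nested intervals is a resisting-oracle technique [14].

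The integral formulation creates an additional difficulty. The usual diagonal argument changes the data too little, or too far from the sampled points, to be noticed. An exact integral notices such changes. We therefore offset every new constraint by adjusting finitely many old ones, so that all integrals computed so far remain exactly the same.

Section 2 describes the algorithm and Section 3 its convergence. Section 4 contains the lower bounds, and Section 5 treats the plane.

## 2. Augmented Lagrangian Algorithm with Test Sets

As in [1], let $\phi:\mathbb R\to[0,\infty)$ be continuously differentiable and nondecreasing, with $\phi(y)\ge y$ and $\phi(y)/y\to1$ as $y\to+\infty$. Put $\chi_r(y)=r\phi(y/r)$ for $r>0$, $\chi_0(y)=[y]_+$, and

$$\varphi_r(x)=\int_\Omega\chi_r(g(x,s))\,d\mu(s).\tag{2.1}$$

Then $\varphi_r\ge\varphi$ everywhere, and $\varphi_r\le r\phi(0)$ on $X$.

Take $r_k=\varepsilon_k=2^{-k}$, $\rho_k=2^k$, and any $\lambda_k\in[0,2^{k/2}]$. With these parameters the smooth augmented Lagrangian of [1] is

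$$F_k(x)=f(x)+\lambda_k\varphi_{r_k}(x)+\frac{\rho_k}{2}\varphi_{r_k}(x)^2.\tag{2.2}$$

For a nonempty compact set $D$, let

$$M_k(D)=\Big\{y\in D\ \Big|\ F_k(y)\le\min_DF_k+\varepsilon_k\Big\}.\tag{2.3}$$

We write $B_j$ for the closed ball of radius $j$ about the origin.

**Algorithm 2.1.** Choose nonempty compact sets $D_1,D_2,\ldots$ and a sequence $j(k)$ that takes every positive integer value infinitely often. Set $c_j:=j$ for all $j$, and $k:=1$.

*Step 1.* With $j=j(k)$ and $c=c_j$, find $y_k\in M_k(D_j)$ and $z_k\in M_k(B_c)$.

*Step 2.* If

$$F_k(y_k)\le F_k(z_k)+1/c,\tag{2.4}$$

accept $y_k$: set $x_k=y_k$ and $c_j:=c+1$. Otherwise take $x_k\in M_k(B_k)$.

*Step 3.* Increase $k$ by one and return to Step 1.

Each test set is compared with its own ball, which stays fixed until the test succeeds. Distant, almost feasible points, such as those in (1.3), therefore cannot block it forever. We make no claim about the efficiency of the algorithm.

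## 3. Convergence Properties

We begin with a lemma on the subproblems.

**Lemma 3.1.** *The following statements hold.*

(i) *There are numbers $\sigma_k\to0$, independent of $D$, such that $F_k(y)\le f(z)+\sigma_k$ for all $y\in M_k(D)$ and $z\in X\cap D$.*

(ii) *If $y_k\to y$ and $\limsup F_k(y_k)\le\alpha\in\mathbb R$ along a subsequence, then $y\in X$ and $f(y)\le\alpha$.*

(iii) *If $D$ meets $X^*$ and $y_k\in M_k(D)$, then $\operatorname{dist}(y_k,X^*\cap D)\to0$.*

*Proof.* For (i), take $\sigma_k=\lambda_kr_k\phi(0)+\rho_kr_k^2\phi(0)^2/2+\varepsilon_k$. Statement (ii) follows from $F_k\ge f+2^{k-1}\varphi^2$ and the continuity of $f$ and $\varphi$. In (iii), statements (i) and (ii) place all accumulation points in $X^*\cap D$, and $D$ is compact. $\square$

**Theorem 3.2.** *Let $\{x_k\}$ be generated by Algorithm 2.1. Then*

(i) $\limsup_{k\to\infty}F_k(x_k)\le\theta_f(0)$;

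(ii) *all accumulation points of $\{x_k\}$ belong to $X^*$;*

(iii) *if $D_j$ meets $X^*$, then $x_k\in D_j$ for infinitely many $k$.*

*Proof.* A pair $(j,c)$ in Step 1 satisfies $j\le c$ and leads to at most one acceptance. Hence, if there are infinitely many accepting iterations, $c\to\infty$ along them.

Fix $z\in X$. At every sufficiently late accepting iteration we have $z\in B_c$, so Lemma 3.1(i) and (2.4) give

$$F_k(x_k)\le f(z)+\sigma_k+1/c.$$

At every other iteration with $k\ge\|z\|$ we have $F_k(x_k)\le f(z)+\sigma_k$. Thus $\limsup F_k(x_k)\le f(z)$ for all $z\in X$. This proves (i), and (ii) follows from Lemma 3.1(ii).

Suppose that $D_j$ meets $X^*$ and that only finitely many iterations with $j(k)=j$ accept. Then $c_j$ is eventually a constant $c$. For all large $k$ with $j(k)=j$,

$$F_k(z_k)<F_k(y_k)-1/c\le\theta_f(0)+\sigma_k-1/c.\tag{3.1}$$

These $z_k$ have an accumulation point in $B_c$. By Lemma 3.1(ii), it is feasible and has value at most $\theta_f(0)-1/c$, which is impossible. $\square$

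**Corollary 3.3.** *Let $\{D_j\}$ list the closed balls with rational centers and positive rational radii. Then the set of accumulation points of $\{x_k\}$ equals $X^*$.*

*Proof.* Each solution lies in arbitrarily small sets $D_j$. Apply (ii) and (iii). $\square$

If one optimal accumulation point is enough, one may simply take $D_j=B_j$. The sufficient condition of [1] for convergence of the values is also retained.

**Corollary 3.4.** *If $f$ is bounded below and $\theta_f$ is lower semicontinuous at $0$, then $f(x_k)\to\theta_f(0)$.*

*Proof.* Theorem 3.2(i) and $F_k\ge f+2^{k-1}\varphi^2$ give $\limsup f(x_k)\le\theta_f(0)$ and $\varphi(x_k)\to0$. Also $f(x_k)\ge\theta_f(\varphi(x_k))$. $\square$

## 4. Lower Bounds

We first specify the problems and the algorithms. Write $x=(u,v,t)\in\mathbb R^3$, and identify the affine functions of $x$ with $\mathbb R^4$. Let $\mathcal B$ be the Banach space of $C^\infty$ maps $A:\mathbb R\to\mathbb R^4$ that vanish outside $[0,1]$ and satisfy

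$$\|A\|=\sup_{i\ge0}\ \sup_s\frac{|A^{(i)}(s)|}{(i!)^3}<\infty.$$

Each $A\in\mathcal B$ defines the problem

$$\min\ e^{-u}\quad\text{s.t.}\quad g(x,s):=A(s)(x)\le0\ \text{ for all }s\in[0,1].\tag{4.1}$$

Let $\mathcal P$ be the set of $A$ with $\|A\|\le1$ for which (4.1) has a solution. These problems satisfy the assumptions of [1]. Three kinds of queries are allowed.

**(Q1) Exact integrals.** The algorithm chooses an order $e$, a finite Borel measure $\nu$, and a real Borel function $\psi$. It receives

$$\Phi(A)=\int_{[0,1]}\psi\big(s,A(s),A'(s),\ldots,A^{(e)}(s)\big)\,d\nu(s).\tag{4.2}$$

We require that $\psi(\cdot,0)$ be bounded and that $\psi$ be Lipschitz along rays. That is, for each $R$ there is $K_R$ with

$$|\psi(s,zw)-\psi(s,z'w)|\le K_R|z-z'|\qquad(|w|\le R,\ \ s,z,z'\in[0,1]).\tag{4.3}$$

This covers all derivatives of $g$ at a point, the values of $\varphi$ and $\varphi_r$, and the subgradient $\int_{\{g>0\}}\nabla_xg\,d\mu$. It covers $\nabla\varphi_r$ when $\phi'$ is locally Lipschitz. In particular, feasibility can be tested exactly.

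**(Q2) Most violated constraints.** The algorithm chooses $x$. It receives $\max_sg(x,s)$ and the set of all maximizers.

**(Q3) Global subproblems.** The algorithm chooses $\mu$, $\phi$, numbers $r,\lambda\ge0$ and $\rho,\varepsilon>0$, and a function $h:\mathbb R^3\to\mathbb R\cup\{+\infty\}$ that is bounded below and somewhere finite. It receives a global $\varepsilon$-minimizer of $h+\lambda\varphi_r+\rho\varphi_r^2/2$.

In iteration $k$, an *algorithm* tosses finitely many coins, makes queries, and outputs a point $x_k=(u_k,v_k,t_k)$. Every choice may be an arbitrary function of the past. On problems in $\mathcal P$, each iteration must end after finitely many queries, whichever correct answers are given. The model includes Algorithm 2.1, the algorithm of [1] with its inexact subproblem rule, and variants with proximal terms or adaptively chosen measures.

For a finite list $\Phi$ of functionals (4.2), put $\Delta(E)=\Phi(E)-\Phi(0)$. Then, for a constant $K$,

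$$\begin{gathered}\Delta(E+E')=\Delta(E)+\Delta(E')\quad\text{if }E,E'\text{ have disjoint supports},\\ |\Delta(E)|\le K\|E\|\quad\text{if }\|E\|\le1.\end{gathered}\tag{4.4}$$

Moreover, $z\mapsto\Delta(zE)$ is Lipschitz on $[0,2]$ for every $E\in\mathcal B$.

Fix an integer $L\ge1$. A *reserve* is a triple $(J,I,\omega)$, where $J\subset(0,1)$ and $I\subset\mathbb R$ are nonempty open intervals and $\omega>0$. To *shrink* it is to pass to subintervals and to a bound no larger than $\omega$.

A *block of the reserve* is a map $E(s)=\beta(s)\ell$ with $\|E\|\le\omega$. Here $\beta\ge0$ is nonzero with compact support in $J$, and $\ell$ has one of the forms

$$\begin{aligned}\ell(x)&=\tau-t,&&\tau\in I,\\ \ell(x)&=t-\tau+a(u-bv),&&a,b\ge0,\quad[\tau-(L+1)a,\tau]\subset I.\end{aligned}\tag{4.5}$$

Every such $\ell$ occurs in a block. Indeed, the standard bump $\exp(-1/(s-s_0)-1/(s_1-s))$ on $(s_0,s_1)$ has derivatives bounded by $c^{i+1}(i!)^2$ for some $c$, so a small multiple of it will serve.

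To *insert* a block, we add it to the current data and shrink $J$ so that $\bar J$ misses its support. To *neutralize* it, we replace $I$ by $I\cap(\tau,\infty)$ in the first case of (4.5), and by $I\cap(-\infty,\tau-La)$ in the second. The new interval is nonempty, and

$$\ell(u,v,t)\le0\quad\text{whenever }u\le L,\ v\ge0,\ t\in I.\tag{4.6}$$

The first lemma supplies blocks whose amplitudes can offset the effect of later blocks on the integrals.

**Lemma 4.1.** *Let a reserve and a list of $N$ functionals (4.2) be given. After shrinking the reserve, one can insert and neutralize blocks $C_1,\ldots,C_d$, $d\le N$, so that for some subspace $W\subset\mathbb R^N$:*

(i) *each $2C_i$ is a block of the given reserve;*

(ii) *$\Delta(E)\in W$ for every block $E$ of the remaining reserve;*

(iii) *for every $\zeta\in(0,1/2]$, the set*

$$\Big\{\sum_{i=1}^d\big(\Delta(z_iC_i)-\Delta(C_i)\big)\ \Big|\ |z_i-1|\le\zeta\Big\}\tag{4.7}$$

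*contains a neighborhood of $0$ in $W$.*

*Proof.* Associate with each reserve the span of the vectors $\Delta(E)$ over its blocks $E$. Shrinking cannot enlarge this span. Shrink the given reserve so that the span has the least possible dimension, and call this span $W$. Every further shrinking has the same span, which gives (ii).

We choose the $C_i$ so that the derivatives of $z\mapsto\Delta(zC_i)$ at $z=1$ exist and form a basis of $W$. Suppose that the derivatives obtained so far span a proper subspace $W'$. Halve $\omega$. The current reserve still has a block $E$ with $\Delta(E)\notin W'$.

The curve $z\mapsto\Delta(zE)$, $0\le z\le2$, is Lipschitz, starts at $0$, and lies in $W$. It is the integral of its derivative, so at some $z_0\in(0,1)$ it has a derivative outside $W'$. Insert and neutralize $z_0E$ as the next block. This process ends after $d=\dim W$ steps, and (i) holds.

Let $\Theta(\xi)\in W$ be the sum in (4.7) with $z_i=1+\xi_i$. The map $\Theta$ is continuous near $0$, vanishes at $0$, and has an invertible derivative $T:\mathbb R^d\to W$ there. For small $\delta\le\zeta$, we have $|\xi-T^{-1}\Theta(\xi)|\le\delta/2$ on the ball $|\xi|\le\delta$. If $y\in W$ and $|T^{-1}y|\le\delta/2$, then

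$$\xi\mapsto\xi-T^{-1}\Theta(\xi)+T^{-1}y$$

maps this ball into itself. Brouwer's theorem gives a solution of $\Theta(\xi)=y$ in the ball. $\square$

We call the $C_i$ *controls*. Suppose that $\tilde A$ is a finite sum of maps with disjoint supports, among them $C_1,\ldots,C_d$, and that $\bar J$ misses the support of $\tilde A$. For $0<\zeta\le1/2$, define the closed set

$$\mathcal N=\Big\{\tilde A+\sum_i(z_i-1)C_i+E\ \Big|\ |z_i-1|\le\zeta,\ \operatorname{supp}E\subset\bar J,\ \|E\|\le\omega\Big\}.\tag{4.8}$$

Here $E\in\mathcal B$ need not be a block.

**Lemma 4.2.** *Given a query (Q3), one can shrink $J$, $\omega$, and $\zeta$ so that a single point is a correct answer for all $A\in\mathcal N$.*

*Proof.* Put $\Pi(y)=\lambda y+\rho y^2/2$ and $H_A=h+\Pi\circ\varphi_r^A$, where the superscript indicates the data. Let $m_0=\inf H_{\tilde A}$, and choose $\bar x$ with $H_{\tilde A}(\bar x)\le m_0+\varepsilon/3$. For small $\zeta$ and $\omega$, continuity gives $H_A(\bar x)\le m_0+2\varepsilon/3$ on $\mathcal N$. It remains to arrange that $\inf H_A\ge m_0-\varepsilon/3$.

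Fix $\delta\in(0,1)$. The function $\chi_r$ is continuous, has a finite limit at $-\infty$, and satisfies $\chi_r(y)/y\to1$ at $+\infty$. Hence, for small $\zeta$,

$$1+\chi_r(zy)\ge(1-\delta)(1+\chi_r(y))\qquad(y\in\mathbb R,\ |z-1|\le\zeta).$$

Shrink $J$ so that $(1+\chi_r(0))\mu(\bar J)\le\delta$. Integration over the complement of $\bar J$ gives

$$1+\varphi_r^A(x)\ge(1-\delta)^2\big(1+\varphi_r^{\tilde A}(x)\big)\qquad(x\in\mathbb R^3,\ A\in\mathcal N).\tag{4.9}$$

Choose $Y\ge0$, independent of $\delta$, with $\Pi(Y)\ge m_0-\inf h$. If $\varphi_r^A(x)\ge Y$, then $H_A(x)\ge m_0$. Otherwise (4.9) yields

$$\varphi_r^{\tilde A}(x)\le\varphi_r^A(x)+\big((1-\delta)^{-2}-1\big)(1+Y).$$

Since $\Pi$ is increasing and uniformly continuous on $[0,Y+1]$, a sufficiently small $\delta$ gives $H_A(x)\ge m_0-\varepsilon/3$ for all such $x$. $\square$

We now build the problem while answering the queries. Between queries we allow *commands* $(k,l_k)$, where $l_k\in\{0,\ldots,L\}$ and the positive integers $k$ increase. Queries and commands may depend on earlier answers. Put $l^*=\liminf l_k$ if there are infinitely many commands, and $l^*=L$ otherwise.

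**Lemma 4.3.** *There is a rule for answering queries with the following property. For every infinite sequence of queries and commands, there are $A\in\mathcal P$ and $t^*\in(0,1)$ such that all answers are correct for $A$, and*

$$\begin{aligned}X&\supset\{(u,v,t^*)\mid v\ge0,\ u\le L,\ u\le l_k+v/k\text{ for all commands}\},\\ X&\subset\{(u,v,t)\mid u\le L,\ u\le l_k+(v+1)/k\text{ for all commands}\}.\end{aligned}\tag{4.10}$$

*Every solution of (4.1) has $u=l^*$.*

*Proof.* After $q$ queries and commands we keep data $A_q$, a reserve $(J_q,I_q,\omega_q)$, controls, and a number $\zeta_q$. They define a set $\mathcal N_q$ by (4.8). Let $\Delta_q$ correspond to the list of integrals requested so far. We maintain three properties.

(a) The controls and the reserve satisfy Lemma 4.1(ii) and (iii) for $\Delta_q$, with a subspace $W_q$.

(b) All past answers to (Q1) are correct for $A_q$.

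(c) All past answers to (Q2) and (Q3) are correct throughout $\mathcal N_q$.

Start with $A_0(s)(x)=\beta_0(s)(u-L)$, where $\beta_0\ge0$ is a nonzero bump supported in $(0,1/4)$ and $\|A_0\|\le1/2$. Take $J_0=(1/3,2/3)$, $I_0=(0,1)$, $\omega_0=\zeta_0=1/2$, and no controls. Each new query or command is processed in five steps, which insert at most $q+3$ blocks.

*Step 1: limit the size of the new blocks.* By (a), the set (4.7) for $\zeta_q$ contains the ball of some radius $\varrho>0$ about $0$ in $W_q$. Using (4.4), reduce $\omega$ so that

$$(q+3)\omega\le\omega_q/2,\qquad(q+3)|\Delta_q(E)|<\varrho\quad\text{for }\|E\|\le\omega.\tag{4.11}$$

*Step 2: treat the request.* For a command $(k,l_k)$, choose $a>0$ and $\tau$ with $[\tau-(L+1)a,\tau]\subset I$. Insert two blocks with

$$\ell=t-\tau+a(u-v/k),\qquad\ell'=\tau-a(l_k+1/k)-t.\tag{4.12}$$

These blocks are not neutralized. Instead, replace $I$ by

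$$\big(\tau-a(l_k+1/k),\ \tau-al_k\big).$$

Adding $\ell\le0$ and $\ell'\le0$ gives $u\le l_k+(v+1)/k$. Conversely, both inequalities hold if $t$ is in the new interval and $u\le l_k+v/k$.

For a query (Q2) at $\bar x$, choose $\tau\in I$ different from the third coordinate of $\bar x$. Insert and neutralize a block $E$ with $\ell=\pm(t-\tau)$ and $\ell(\bar x)>0$. Put $\gamma=\max_sE(s)(\bar x)>0$. Reduce $\omega$ so that $|E'(s)(\bar x)|<\gamma$ for all $s$ whenever $\|E'\|\le\omega$.

For a query (Q1), append its functional to the list. For a query (Q3), do nothing in this step.

*Step 3: insert new controls.* Apply Lemma 4.1 to the updated list.

*Step 4: restore the old integrals.* Every block inserted in Steps 2 and 3 is a block of $(J_q,I_q,\omega_q)$. By (a) and (4.11), their total contribution $y$ to $\Delta_q$ lies in $W_q$ and has $|y|<\varrho$. Cancel $y$ by multiplying the old controls by factors in $[1-\zeta_q,1+\zeta_q]$. Call the resulting data $A_{q+1}$. The old controls are never changed again.

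*Step 5: answer.* Answer (Q1) or (Q2) according to $A_{q+1}$, and answer (Q3) by Lemma 4.2 with $\tilde A=A_{q+1}$. Shrink the reserve once more, so that $\omega_{q+1}\le\omega_q/2$ and the closures of $J_{q+1}$ and $I_{q+1}$ lie in the current intervals. Take $\zeta_{q+1}\le1/2$, as small as Lemma 4.2 requires.

Properties (a) and (b) are preserved. Consider a member of $\mathcal N_{q+1}$. Its part supported in $\bar J_q$ has norm at most $\omega_q/2+\omega_{q+1}\le\omega_q$, by (4.11) and Lemma 4.1(i). Hence $\mathcal N_{q+1}\subset\mathcal N_q$, which preserves (c) for the old answers.

For a new query (Q2), members of $\mathcal N_{q+1}$ differ only on $\bar J_{q+1}$ and on the supports of the new controls. There $g(\bar x,s)<\gamma$, while the maximum is at least $\gamma$. So all members have the same maximum and the same maximizers. For a new query (Q3), property (c) is Lemma 4.2. This completes the induction.

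The closed sets $\mathcal N_q$ are nested, and $\operatorname{diam}\mathcal N_{q+1}\le2\omega_q\to0$. Thus $A_q$ converges to some $A\in\bigcap_q\mathcal N_q$. We have $\|A\|\le1$, and all answers to (Q2) and (Q3) are correct for $A$.

To check (Q1), let $G_q$ be $A_q$ with its current controls removed. Both $A-G_q$ and $A_q-G_q$ have support disjoint from that of $G_q$, and their norms tend to zero. For any fixed functional (4.2), formula (4.4) gives

$$\Phi(A)-\Phi(A_q)=\Delta(A-G_q)-\Delta(A_q-G_q)\longrightarrow0.$$

By (b), the answers to (Q1) are correct for $A$.

Every inserted block occurs in $A$ with a positive factor, and $A$ vanishes off the supports of these blocks and of $A_0$. So $X$ is defined by $u\le L$ and the inserted inequalities $\ell\le0$. Choose $t^*\in\bigcap_qI_q$. Then (4.6) and the properties of (4.12) give (4.10).

The second inclusion in (4.10) shows that $u\le l^*$ on $X$. Only finitely many commands have $l_k<l^*$, so the first inclusion gives $(l^*,v,t^*)\in X$ for large $v$. Hence solutions exist, and all have $u=l^*$. $\square$

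For $S\subset\mathbb N$, let $\underline d(S)=\liminf_k|S\cap[1,k]|/k$ be its lower density.

**Theorem 4.4.** *Consider any algorithm using (Q1)–(Q3).*

(i) *For every integer $L\ge1$ there are a problem in $\mathcal P$ and correct answers such that*

$$\mathbb E\ \underline d\{k\mid|u_k-u^*|<1/2\}\le\frac1{L+1},\tag{4.13}$$

*where $u^*$ is the common first coordinate of the solutions.*

(ii) *Suppose that, for every problem in $\mathcal P$ and all correct answers, almost surely every accumulation point is a solution. Let $\kappa:\mathbb N\to\mathbb N$ be any function with $\kappa(k)\ge k$. Then there are a problem in $\mathcal P$ with a solution in $B_1$, and correct answers, for which the following holds almost surely. For every $R$ there are infinitely many $k$ with*

$$\|x_i\|>R\quad\text{for all }k\le i\le\kappa(k).\tag{4.14}$$

*Proof.* Run the algorithm one iteration at a time on all outcomes of its coins, and answer all queries by Lemma 4.3. At each iteration there are finitely many outcomes. Each makes finitely many queries, since otherwise Lemma 4.3 would give a problem in $\mathcal P$ on which an iteration never ends. After iteration $k$ we therefore know the joint distribution of $x_1,\ldots,x_k$ and may use it to choose a command. We also add a dummy query after each iteration, so that the sequence of requests is infinite.

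(i) After iteration $k$, put

$$\pi_k(l)=\frac1k\sum_{i=1}^k\mathbb P(|u_i-l|<1/2),\qquad l=0,\ldots,L.$$

These numbers sum to at most $1$. Issue a command $(k,l_k)$ with $\pi_k(l_k)\le1/(L+1)$. In the resulting problem $u^*=\liminf l_k$, so $u^*=l_k$ infinitely often. Thus $\liminf_k\pi_k(u^*)\le1/(L+1)$, and Fatou's lemma gives (4.13).

(ii) Take $L=1$ and proceed in phases. Phase $j$ begins after iteration $k_j$ with the command $(k_j,0)$, where $k_1=1$. No other command is issued during the phase.

Let $\mathcal E_j(N)$ be the event that (4.14) holds with $R=k_j-2$ for some $k\ge k_j$ with $\kappa(k)\le N$. The phase ends at the first $N>k_j$ with

$$\mathbb P(\mathcal E_j(N))\ge1-2^{-j},$$

and then we set $k_{j+1}=N$.

Suppose that phase $j$ never ends. Lemma 4.3 then gives a problem with $l^*=1$. By (4.10), all its solutions have $v\ge k_j-1$. By hypothesis, almost surely only finitely many iterates lie in the compact set $\{\|x\|\le k_j-2\}$. Hence $\mathbb P(\mathcal E_j(N))\to1$, a contradiction.

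So every phase ends. The resulting problem has $l^*=0$ and the solution $(0,0,t^*)\in B_1$. By the Borel–Cantelli lemma, almost surely $\mathcal E_j(k_{j+1})$ occurs for all large $j$. Since $k_j\to\infty$, the claim follows. $\square$

With $\kappa(k)=k^2$, part (ii) says that the visits to every bounded set have lower density zero. Thus the convergent subsequences in Corollary 3.3 cannot be required to have positive lower density. Part (i) also excludes convergence of the objective values with any fixed positive probability over $\mathcal P$.

The next corollary shows that part (i) is sharp. For general problems (1.1), the algorithms below use only knowledge of $f$, exact values of $\varphi_r$, and subproblems of the form (Q3).

**Corollary 4.5.** *Let $p:\mathbb N\to[0,1]$ be nonincreasing. Consider the guarantee*

$$\underline d\{k\mid\operatorname{dist}(x_k,X^*)<\delta\}\ge p(j)\quad\text{for all }\delta>0\text{ and all }j\text{ with }X^*\cap B_j\ne\emptyset.\tag{4.15}$$

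*If $p(j)\to0$, a deterministic algorithm achieves (4.15) on all problems (1.1). Otherwise no algorithm using (Q1)–(Q3) achieves it on $\mathcal P$, even in expectation.*

*Proof.* The second statement follows from (4.13) with $1/(L+1)<\inf p$.

For the first, let $\{w_k\}$ be equidistributed in $(0,1)$. Put $j_k=i$ if $p(i+1)\le w_k<p(i)$, and $j_k=1$ if $w_k\ge p(1)$. Take $x_k\in M_k(B_{j_k})$.

If $B_j$ meets $X^*$, Lemma 3.1(iii) applies to each of the radii $j,\ldots,N$. The iterations using these radii have density at least $p(j)-p(N+1)$. Let $N\to\infty$. $\square$

## 5. Convex Problems in the Plane

The construction above uses the third variable to hide the feasible set from exact feasibility tests. We finish by showing that this variable is necessary.

**Theorem 5.1.** *For $n\le2$ there is a deterministic algorithm with the following property. Whenever $f$ and $X$ are convex and $X^*\ne\emptyset$, its iterates are bounded and all their accumulation points are solutions.*

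*Proof.* By adding a dummy variable we may assume that $n=2$. Call a statement *verifiable* if there is a sequence of tests, each using finitely many queries, such that the statement holds exactly when some test succeeds. Finite conjunctions and countable disjunctions of verifiable statements are verifiable.

For compact $D$, the statement $D\cap X=\emptyset$ is verifiable. If $D$ is nonempty, the $i$th test finds a $2^{-i}$-minimizer $y$ of $\varphi^2$ on $D$ and checks whether $\varphi(y)^2>2^{-i}$.

For each $j$, divide the circle $\partial B_{2j}$ into four closed quarter arcs $\Gamma$. The following statements are verifiable.

(a) $B_j$ misses $X$.

(b) For some $y\in\mathbb Q^2$ with $\varphi(y)=0$, the set $B_j\cap\{f\le f(y)\}$ misses $X$.

(c$_\Gamma$) $\Gamma$ misses $X$.

(d$_\Gamma$) For some $\alpha\in\mathbb Q$, both $\Gamma\cap\{f\ge\alpha\}$ and $B_j\cap\{f\le\alpha\}$ miss $X$.

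Call $j$ *rejected* if (a) holds, if (b) holds, or if for some arc (d$_\Gamma$) holds and (c$_\Gamma$) fails. In the last two cases some feasible point is better than every point of $X\cap B_j$. So $j$ is not rejected when $B_j$ contains a solution.

Conversely, suppose that $j$ is not rejected, and put $V=\min_{X\cap B_j}f$. We claim that $B_{2j}$ contains a solution.

*Case 1: $X$ has interior points.* Rational feasible points are dense in $X$. Since (b) fails, each has value at least $V$. Hence $V=\theta_f(0)$.

*Case 2: $X$ lies in a line.* This line meets $B_j$, so its two intersections with $\partial B_{2j}$ subtend an angle of at least $2\pi/3$. Each arc therefore contains at most one feasible point. If that point had value below $V$, then (d$_\Gamma$) would hold and (c$_\Gamma$) would fail. Thus $f\ge V$ on $X\cap\partial B_{2j}$.

Suppose that a feasible point outside $B_{2j}$ had value below $V$. The segment joining it to a minimizer over $X\cap B_j$ would cross the circle at a feasible point of value below $V$, which is impossible. So either a solution lies in $B_{2j}$, or $V=\theta_f(0)$ and a solution lies in $B_j$. This proves the claim.

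At iteration $k$, run the first $k$ tests of each statement for all $j\le k$, and treat unverified statements as false. Let $j_k$ be the least $j\le k$ not rejected on this basis, or $k$ if there is none. Take $x_k\in M_k(B_{2j_k})$.

For each fixed $j$ the verdict is eventually correct. Hence $j_k$ is eventually the least index that is not rejected, and Lemma 3.1(iii) completes the proof. $\square$

*Remark 5.2.* The same argument marks two other limits of Theorem 4.4.

First, statements (a) and (b) alone give bounded iterates with optimal accumulation points in every dimension, provided that $X$ is convex with nonempty interior and $X^*\ne\emptyset$. So the lower bound does not extend to convex problems satisfying Slater's condition.

Second, the tolerance in (Q3) must be positive. Exact minimization of $\varphi^2$ over compact sets would decide whether such a set meets $X$. One could then verify that some feasible point is better than every point of $X\cap B_j$, and this statement could replace (b) for arbitrary $X$.
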